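# OPTIMAL R AND D CYCLES UNDER AN INCREMENTAL TAX CREDIT CAN BE EXPONENTIALLY LONG

Claude

*Autonomous unpublished manuscript*

A firm receives a tax credit on R and D spending above its average over the last $m$ periods. Some optimal spending sequence always ends in a cycle of length at most $2^m$. For every fixed discount factor in $(0,1)$ and all large $m$, the shortest optimal cycle can have length at least $2^{cm}$, with $c>0$. This happens from suitable initial histories, for profit functions that depend on $m$ and lie arbitrarily close to any given continuous concave one. Forecasting optimal spending is PSPACE-complete when $m$, the history and a piecewise linear concave profit function are the input.

dynamic programming * taxation * investment cycles * computational complexity

## 1. Introduction

An incremental tax credit rewards only the part of a firm's R and D expenditures (RDE) that exceeds a base. In the U.S. and Canadian programs of the early 1980s, the base was the firm's own average over the last $m=3$ years. L'Écuyer, Haurie and Hollander [1] showed that the optimal response can be a cycle. For $m=1$ they proved that a period of at most 2 suffices. For $m=3$ they computed a cycle of length 5, noted that it is longer than the memory, and saw no alternative to numerical solution.

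We determine how fast the cycle can grow with the memory, and whether it can be predicted efficiently. The main result is that the optimal RDE can carry out any recursion $P_i=\Gamma(P_{i-1},P_{i-K})$ on a finite alphabet, with $K$ proportional to $m$. The tax rule is not altered, and any discount factor in $(0,1)$ will do. We choose only the initial history and an arbitrarily small perturbation, depending on $m$, of a given continuous concave profit function. There are three consequences.

- The worst-case length of the shortest optimal cycle is $2^{\Theta(m)}$.
- For a Baire-generic continuous concave profit function, cycles of nearly exponential length occur from suitable histories for infinitely many $m$.
- For piecewise linear concave profits and fixed rational parameters, it is PSPACE-complete to decide whether the firm will ever spend one of a given list of amounts.

The discount factor is fixed while $m$ grows, and our constants are very large. For $m=3$ we obtain only the upper bound 8.

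The cost of incremental schemes was studied in [2], a continuous-time version in [3], and cycles under related reward rules in [4]. In pricing with reference effects, Hu, Chen and Hu [5] found complicated dynamics under exponential smoothing, Cohen et al. [6] proved NP-hardness for general demand functions with memory, and Baek, Ma and Mitrofanov [7] obtained simple cycles when the reference is a maximum. Boldrin and Montrucchio [8] made arbitrary smooth dynamics optimal, by choosing both a return function of two states and a small discount factor. Long periods are also known for threshold recurrences with freely chosen weights [9]. Here the weights are equal, the discount factor is given, and profit is a function of one scalar. We know of no earlier superpolynomial bound on the cycle length, or hardness result, for the model of [1].

Section 2 reduces the problem to a choice of binary sequences. Section 3 gives a sufficient condition for a sequence of long booms and busts to be optimal. Section 4 builds such a sequence from any recursion, and Section 5 draws the consequences.

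## 2. Optimal RDE under incentive: A binary reformulation

The firm chooses $a_t\in A=[0,b]$ for $t\ge0$, given the history $x=(a_{-m},\dots,a_{-1})\in A^m$. Its profit function $f:A\to\mathbb R$ is bounded and upper semi-continuous. With $\alpha\in(0,1)$ and $\gamma>0$, it maximizes

$$\Phi(a,x)=\sum_{t\ge0}\alpha^t\big[f(a_t)+\gamma\max(0,a_t-\bar a_t)\big],\qquad \bar a_t=\frac1m\sum_{j=1}^m a_{t-j}.\tag{1}$$

Dividing $f$ by $\gamma$, we take $\gamma=1$. Put $\zeta=\alpha/(1-\alpha)$ and $F(p)=\max_{a\in A}[f(a)+pa]$. Let $A(p)$ be the set of maximizers. Its elements are subgradients of the convex function $F$ at $p$.

Let $s_t\in\{0,1\}$ indicate whether the credit is claimed at $t$, and define

$$z_t=\sum_{j=1}^m\alpha^js_{t+j},\qquad p_t=s_t-z_t/m,\tag{2}$$

$$U_x(s)=\sum_{t\ge0}\alpha^tF(p_t)-\frac1m\sum_{t=0}^{m-1}\alpha^ts_t\sum_{i=t-m}^{-1}a_i.\tag{3}$$

The next result rests on an exchange of two maximizations, the standard device of nonconvex duality [10].

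**Proposition 1.** *(i) A sequence $a$ is optimal iff $a_t\in A(p_t)$ for all $t\ge0$, for some maximizer $s$ of $U_x$. If this maximizer is unique, every optimal $a$ has $a_t>\bar a_t$ exactly when $s_t=1$.*

*(ii) Some optimal sequence is eventually periodic, with period at most $2^m$.*

*(iii) The best of the $2^H$ sequences $s$ that vanish from time $H$ on yields an RDE sequence within $b\alpha^H/(1-\alpha)$ of the optimal value.*

**Proof.** Let $\hat\Phi(a,s)=\sum_t\alpha^t[f(a_t)+s_t(a_t-\bar a_t)]$. Its maximum over $s$ is $\Phi(a,x)$, attained by the indicator of $a_t>\bar a_t$. Collecting the terms in each $a_t$ shows that its maximum over $a$ is $U_x(s)$, attained iff $a_t\in A(p_t)$ for all $t$. Since $U_x$ is continuous on a compact space, (i) follows.

For (ii), take the strings $(s_t,\dots,s_{t+m-1})$ as nodes and the strings $(s_t,\dots,s_{t+m})$ as arcs, with reward $F(p_t)$. The last term of (3) depends only on the first node. This finite discounted dynamic program has a stationary optimal policy, whose path ends in a cycle of at most $2^m$ nodes. Choose one point in each $A(p)$.

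For (iii), setting $s_t=0$ for $t\ge H$ lowers $\hat\Phi$ by at most $b\alpha^H/(1-\alpha)$. ∎

For instance, with the data of [1], the periodic claim pattern $00011$ gives the amounts $0.7833$, $0.5917$, $0.5564$, $2.0769$, $3$ reported there.

Now fix a binary sequence $(s^*_t)_{t\ge-m}$. For sequences $s$ that agree with it before time 0, put

$$W(s)=\sum_{t\ge-m}\alpha^tF(p_t).\tag{4}$$

We shall use profit functions for which there are numbers $a_L$, $h$, $\Delta>0$ and nonincreasing step functions $\varphi_0,\varphi_1$ such that

$$F'(j-z/m)=a_L+\Delta\varphi_j(z)\quad(j=0,1;\ \text{a.e. }z\in(0,\zeta)),\qquad F(1)-F(0)=a_L+\Delta h/m.\tag{5}$$

Call $[t-m,t-1]$ the *window* at time $t$. For a position $i$ in it, let $z_{it}=\sum_{i<l<t}\alpha^{l-i}s_l$. The *weight* $\mu_{it}$ of $i$ is the mean of $\varphi_{s_i}$ over $[z_{it},z_{it}+\alpha^{t-i}]$.

**Lemma 1.** *(i) If $a_i\in A(p_i(s^*))$ for $-m\le i<0$, then $U_x(s)-U_x(s^*)\le W(s)-W(s^*)$.*

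*(ii) Under (5),*

$$W(s)=\text{const}+\frac\Delta m\sum_{t\ge0}\alpha^ts_tM_t(s),\qquad M_t(s)=h-\sum_{i=t-m}^{t-1}\mu_{it}.\tag{6}$$

**Proof.** For (i), multiply $F(p_i(s))-F(p_i(s^*))\ge a_i(p_i(s)-p_i(s^*))$ by $\alpha^i$ and sum over $-m\le i<0$.

For (ii), start from the sequence that vanishes for $t\ge0$ and insert the ones of $s$ in chronological order. Inserting a one at $t$ raises the term of index $t$ in (4) by $\alpha^t(a_L+\Delta h/m)$. It lowers the term of each index $i$ in the window by $\alpha^t(a_L+\Delta\mu_{it})/m$. Add these changes and use the continuity of $W$. ∎

## 3. Optimal RDE with long booms and busts

We consider claim patterns made of long runs of ones (*booms*) and of zeros (*busts*). When an old boom leaves the window, the firm repeats it after a short delay. At the end of the new boom it is almost indifferent to continuing for one more period. We arrange that this tie is broken by the amounts spent just before each boom in the window. We first describe the resulting rule.

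Fix $Q\ge2$. A *word* is either an element of $\{0,1\}^Q$, or a string of at most $Q$ entries whose last entry is in $\{-\frac12,\frac12,\frac32\}$ and whose other entries are in $\{0,1\}$. No word is a prefix of another, so words are totally ordered lexicographically. A *score* is a nonincreasing function $\psi$ from words to $(-\infty,0]$.

Given a binary sequence $(\sigma_k)_{k\in\mathbb Z}$ and integers $N\ge Q+2$ and $S\ge0$, put

$$v_k=S-\sum_{j=1}^{N-1}\sigma_{k-j},\qquad e_k=\sigma_k-v_k.\tag{7}$$

If $e_k\in\{0,1\}$, then $v_k\in\{-1,0,1\}$. In that case, for $j\le k$, let $w(j,k)$ be the word obtained by cutting $(\sigma_j,\dots,\sigma_{k-1},v_k+\frac12)$ to at most $Q$ entries, and put

$$\Lambda_k=\sum_{j=k-N+1}^k\psi(w(j,k)).$$

We call $\sigma$ *regulated*, with threshold $\vartheta$ and bound $C$, if for all $k\ge0$

$$e_k\in\{0,1\}\quad\text{and}\quad\tfrac12\le(1-2e_k)(\Lambda_k-\vartheta)\le C.\tag{8}$$

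Next we turn $\sigma$ into a claim pattern. Let $d=\lfloor\zeta\rfloor+1$, and fix $\theta\in(0,1)$ and $0<\eta<(1-\alpha)(d-\zeta)$. For a large integer $L$, put $\ell=\lfloor\theta L\rfloor$, $g=L-\ell$ and $\varepsilon=L^{-3}$, and set

$$m=NL+S-d,\qquad h=N\ell+S+\eta(N-1)+\frac{\eta}{\alpha L}+\varepsilon\vartheta.\tag{9}$$

Let $s^*$ be the concatenation of the strings $1^{\ell+\sigma_k}0^g$, $k\in\mathbb Z$. Boom $k$ starts at time $\beta_k$, and we call position $\beta_k-1$ its *marker*. Put $\tau_k=\beta_k+\ell+v_k$, so that $s^*_{\tau_k}=e_k$ for $k\ge0$. We place the origin at $\tau_0=0$.

It remains to define $\varphi_0$ and $\varphi_1$. For a string $\pi=(\pi_1,\dots,\pi_j)$ with entries in $\{-1,0,1,2\}$, let $c_1\cdots c_n$ be the binary string $1^{\ell+\pi_1}0^g\cdots0^g1^{\ell+\pi_j}$. Put

$$Z(\pi)=\sum_{i=1}^n\alpha^ic_i,\qquad Z^+(\pi)=Z(\pi)+\alpha^{n+g}\zeta.$$

To a word $w\in\{0,1\}^Q$ assign the interval $I_w=(Z(w),Z^+(w))$. To a word $w=(\pi,v+\frac12)$, where $\pi$ may be empty, assign $I_w=(Z^+(\pi,v),Z(\pi,v+1))$.

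The words that extend a nonempty binary prefix $\pi$ have their intervals inside $(Z(\pi),Z^+(\pi))$. Hence, for large $L$, the intervals $I_w$ are nonempty, disjoint and ordered like the words. They lie in $(\zeta(1-\alpha^{\ell-1}),\zeta)$, and so above both $\alpha$ and $\alpha\zeta$. Define

$$\varphi_0(z)=\varepsilon\min\big(\{0\}\cup\{\psi(w):\inf I_w<z\}\big),\qquad
\varphi_1(z)=\begin{cases}1+\eta&\text{if }z<1/L,\\1&\text{otherwise.}\end{cases}\tag{10}$$

Both functions are nonincreasing, and $\varphi_0=\varepsilon\psi(w)$ on $I_w$.

**Proposition 2.** *There is $L_0$, depending only on $\alpha,\theta,\eta,\psi$ and $C$, with the following property. Let $L\ge L_0$, let $\sigma$ be regulated, and let $F$ satisfy (5) with the data (9) and (10). Then:*

*(i) If $s$ first differs from $s^*$ at time $T\ge0$, then*

$$W(s)-W(s^*)\le-\Delta\varepsilon\alpha^T/(4m).\tag{11}$$

*(ii) Each $A(p_t(s^*))$ is a single point. It equals $a_L+\Delta\varepsilon\psi(\sigma_j,\dots,\sigma_{j+Q-1})$ if $t$ is the marker of boom $j$, and is at least $a_L$ at all other times.*

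**Proof.** The symbols $O$ and $o$ refer to $L\to\infty$. They are uniform in $N,S,\vartheta,\sigma,s$ and $T$.

Along $s^*$ we have $z_t\in I_{(\sigma_j,\dots,\sigma_{j+Q-1})}$ at the marker of boom $j$, and $0<z_t\le\alpha\zeta$ at other zeros. At a one, either $\alpha\le z_t<\zeta$ or $0<z_t\le\alpha^g\zeta$. In all cases $F$ is affine near $p_t$, which gives (ii).

By (6), part (i) amounts to $\Theta\le-\varepsilon/4$, where

$$\Theta=\sum_{t\ge T}\alpha^{t-T}\big[s_tM_t(s)-s^*_tM_t(s^*)\big].$$

*Weights.* Consider a one at position $i$. Let $n$ be the distance to the next one, or to $t$ if there is none before $t$. By (10),

$$1\le\mu_{it}\le1+\eta\min(1,\alpha^{-n}/L).\tag{12}$$

The upper bound is attained if there is no one between $i$ and $t$. It is also attained if $n\ge g/2$, and then equals $1+\eta$. The weight is exactly 1 if $i+1<t$ and $s_{i+1}=1$.

A zero at position $i$ has weight $O(\varepsilon)$, and weight 0 unless $i+1<t$ and $s_{i+1}=1$. If $\beta_{j+Q}\le T\le t$, the marker of boom $j$ has weight $\varepsilon\psi(\sigma_j,\dots,\sigma_{j+Q-1})$ while it is in the window.

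Finally, consider time $\tau_k$ along $s^*$, and let $k-Q<j\le k$. The averaging interval of the marker of boom $j$ is

$$[Z(\sigma_j,\dots,\sigma_{k-1},v_k),\ Z(\sigma_j,\dots,\sigma_{k-1},v_k+1)].$$

All but a fraction $\alpha^{g-1}\zeta$ of it is $I_{w(j,k)}$. So this marker has weight $\varepsilon\psi(w(j,k))+o(\varepsilon)$.

*The window.* From (7) and (9),

$$\tau_k-m=\beta_{k-N}+\ell+\sigma_{k-N}+d.\tag{13}$$

The window at $\tau_k$ thus consists of the last $g-d$ zeros of bust $k-N$, then $N-1$ complete booms and busts, then $\ell+v_k$ ones. It contains $N\ell+S$ ones. Of these, $N-1$ have weight $1+\eta$, the most recent has weight $1+\eta/(\alpha L)$, and the others have weight 1. Its zeros have total weight $\varepsilon\Lambda_k+o(\varepsilon)$. Therefore

$$M_{\tau_k}(s^*)=\varepsilon(\vartheta-\Lambda_k)+o(\varepsilon).\tag{14}$$

For $k\ge1$ and $\tau_{k-1}<t\le\tau_k+g-d$, (13) shows that the number of ones of boom $k-N$ that have left the window is

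$$\min\big(\max(0,\ t-\beta_k+d+e_{k-1}),\ \ell+v_k+e_{k-1}\big),\tag{15}$$

and that no later one has left. Here we used $\sigma_{k-N}=v_k+e_{k-1}$. In particular, along $s^*$ the window contains $N\ell+S+O(1)$ ones at every $t\ge0$.

Either $\tau_k\le T\le\tau_k+g/2$ for some $k\ge0$, or $\tau_{k-1}+g/2<T<\tau_k$ for some $k\ge1$. In both cases, compare the window at $t\ge T$ under $s$ with the window at $\tau_k$ under $s^*$. With $O(1+t-T)$ exceptions, they contain the same markers and the same last periods of booms, with the same weights. With $O(1+t-T)$ further exceptions, the remaining ones have weight 1 and the remaining zeros have weight 0. Since $|\Lambda_k-\vartheta|\le C$, we get

$$\sum_{i:\,s_i=0}\mu_{it}=\varepsilon\vartheta+O(\varepsilon(1+t-T)),\qquad M_t(s)=O(1+t-T).\tag{16}$$

The same bounds hold for $s^*$.

*Case 1: $\tau_k\le T\le\tau_k+g/2$.* Let $H=\lfloor g/4\rfloor$. By (16), the times $t\ge T+H$ contribute $o(\varepsilon)$ to $\Theta$.

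Let $\tau_k<t<T+H$. Then $s^*_t=0$, and only zeros have left the window since $\tau_k$. If $s$ has a one in $[\tau_k,t)$, then $M_t(s)\le-1+o(1)$. Otherwise the one at $\tau_k-1$ has weight at least $1+\eta/(\alpha^2L)$, and

$$M_t(s)\le-\eta(\alpha^{-2}-\alpha^{-1})/L+O(\varepsilon L).$$

In both situations $M_t(s)\le-\kappa/L$ for a constant $\kappa>0$.

If $T>\tau_k$, then $s_T=1$ and $\Theta\le-\kappa/L+o(\varepsilon)$. If $T=\tau_k$, then (8) and (14) give

$$\Theta\le(1-2e_k)M_{\tau_k}(s^*)+o(\varepsilon)\le-\varepsilon/2+o(\varepsilon).$$

*Case 2: $\tau_{k-1}+g/2<T<\tau_k$.* Count time from $\beta_k$, so that $\tau_k$ becomes $\lambda=\ell+v_k$. Put

$$J(t)=\begin{cases}\max(-e_{k-1},\,d+t)-\eta&\text{if }t<\lambda-d,\\ \lambda&\text{if }t\ge\lambda-d.\end{cases}$$

Let $n_t(s)$ be the number of ones of $s$ strictly between $\tau_{k-1}$ and $t$. For each fixed value of $t-T$, (12), (15) and (16) give

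$$M_t(s)=J(t)-n_t(s)+o(1),$$

and likewise for $s^*$. The term $-\eta$ in $J$ comes from the last one of boom $k-N$, which leaves the window at time $\lambda-d$. Both sides are $O(1+t-T)$. So replacing $M_t$ by $J(t)-n_t$ changes $\Theta$ by $o(1)$.

Number the ones after $\tau_{k-1}$ by $j=0,1,\dots$. After the replacement, number $j$ earns $r_j(t)=\alpha^t(J(t)-j)$ if it is placed at time $t$. For $j\ge\lambda$ this is at most 0. The sequence $s^*$ places number $j$ at time $j$ for $j<\lambda$, and its other ones earn $o(\alpha^T)$ in all.

First consider a delay. For $j<\lambda-d$ we have $r_j(j)=\alpha^j(d-\eta)$. Since $d>\zeta$, for $i\ge1$,

$$r_j(j+i)\le\alpha^{j+i}(d+i)\le\alpha^{j+1}(d+1).$$

For $\lambda-d\le j<\lambda$ and $t\ge j$ we have $r_j(t)=\alpha^t(\lambda-j)$. Hence delaying or omitting any number $j<\lambda$ loses at least $\kappa'\alpha^j$, where

$$\kappa'=(1-\alpha)(d-\zeta)-\eta\in(0,1-\alpha).$$

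If $T\ge0$, then $s_T=0$, so $s$ delays or omits every number $j\ge T$. Thus $\Theta\le-\kappa'+o(1)$.

Next consider an advance, with $j<\lambda-d$ and $t=j-i$, $i\ge1$. Since $(1-\alpha)d\le1$ and $1-\alpha^i\le i(1-\alpha)$,

$$J(t)-j\le\max(0,d-i)-\eta\le\alpha^i(d-\eta)-(1-\alpha)\eta.$$

So $r_j(t)\le r_j(j)-(1-\alpha)\eta\alpha^t$.

If $T<0$, then $s$ places number 0 at $T$ and loses at least $(1-\alpha)\eta\alpha^T$. It gains nothing on the other numbers below $\lambda-d$. Each number $j\ge\lambda-d$ earns at most $d\alpha^{T+j}$, which sums to $o(\alpha^T)$. Thus $\Theta\le-(1-\alpha)\eta+o(1)$.

In every case $\Theta\le-\varepsilon/4$ for large $L$. ∎

## 4. A pattern that carries out a recursion

Let $\Gamma$ map $\{0,\dots,q-1\}^2$ to $\{0,\dots,q-1\}$. Any initial symbols $P_0,\dots,P_{K-1}$ determine a sequence by

$$P_i=\Gamma(P_{i-1},P_{i-K}),\qquad i\ge K.\tag{17}$$

Given disjoint sets $E_0,\dots,E_{q-1}$, we *read* a sequence of numbers by deleting the terms outside these sets and replacing each term in $E_P$ by $P$.

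**Proposition 3.** *For each $\Gamma$ there are $Q$, a score $\psi$, a constant $C$ and disjoint finite sets $E_0,\dots,E_{q-1}$ of negative numbers with the following property. Let $K$ be a positive multiple of 3, $N\ge3QK$ and $S=2K-1$. There is $\vartheta$ with $|\vartheta|\le CN$ such that, for all initial symbols, some sequence $\sigma$ is regulated with threshold $\vartheta$ and bound $C$, and the numbers $\psi(\sigma_j,\dots,\sigma_{j+Q-1})$, $j\ge1$, read as $P_K,P_{K+1},\dots$*

The ones of $\sigma$ will come in pairs, and the distance within each pair stores a number. The moving sum $\Lambda_k$ passes information from one pair to the next, much as the carrier does in a box–ball automaton [11].

**Proof.** *Step 1: a moving-sum recursion.* For $r\ge0$ and $0\le j<K$, put

$$u_{2rK+j}=3^{\,3P_{rK+j}+(j\bmod3)},\qquad u_{(2r+1)K+j}=-u_{2rK+j}.$$

For $i\ge K$ let $y_i=u_{i-1}-u_{i-K}$. With $Y=2\cdot3^{3q}$, we have $|y_i|\le Y$.

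The number $y_i$ is a signed sum of two powers of 3, whose exponents are congruent to $i-1$ and $i$ modulo 3. Balanced ternary expansions are unique, so $y_i$ determines both $u_{i-1}$ and $u_{i-K}$.

If $u_{i-K}>0$, then $u_i=-u_{i-K}$. If $u_{i-K}<0$, then $i=2rK+j$ with $r\ge1$. The two exponents then reveal $j\bmod3$, $P_{rK+j-1}$ and $P_{rK+j-K}$, and hence $P_{rK+j}$ and $u_i$.

So there is an integer function $G$ on $\{-Y,\dots,Y\}$, depending only on $\Gamma$, with $|G|\le Y$ and $u_i-u_{i-1}=G(y_i)$. By telescoping,

$$y_i=\sum_{l=1}^{K-1}G(y_{i-l}),\qquad i\ge2K.\tag{18}$$

The terms of $u$ cancel in pairs along each residue class modulo $K$. Therefore

$$|y_i+y_{i+K}+\dots+y_{i+rK}|\le Y\qquad(i\ge K,\ r\ge0).\tag{19}$$

*Step 2: the sequence $\sigma$.* Put $Q=4Y+4$ and $D_i=Y+1+y_i$, so that $1\le D_i<Q/2$. Define

$$X_{K+j}=X_K+3Qj\quad(0\le j<K),\qquad X_{i+K}=X_i+D_i+N\quad(i\ge K),$$

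with $X_K$ chosen so that $X_{2K-1}+D_{2K-1}=-1$. By (19), $X_{(r+1)K+j}$ is within $Y$ of $X_K+3Qj+r(N+Y+1)$. Hence

$$X_{i+1}-X_i>2Q\qquad(i\ge K).\tag{20}$$

Let $\sigma_k=1$ iff $k$ belongs to one of the *pairs* $\{X_i,X_i+D_i\}$, $i\ge K$.

Each $k\ge0$ satisfies $X_{i-1}+D_{i-1}<k\le X_i+D_i$ for exactly one $i\ge2K$. By (20), the range $[k-N+1,k-1]$ contains pairs $i-K+1,\dots,i-1$, together with the $Q-1$ indices that precede each. It meets no pair before pair $i-K$. The two members of pair $i-K$ leave the range at $k=X_i-D_{i-K}$ and at $k=X_i$. This gives four cases.

| Case | Position of $k$ | $v_k$ | $e_k$ |
|---|---|---|---|
| (a) | $k<X_i-D_{i-K}$ | $-1$ | $1$ |
| (b) | $X_i-D_{i-K}\le k<X_i$ | $0$ | $0$ |
| (c) | $k=X_i$ | $1$ | $0$ |
| (d) | $k=X_i+D$, $1\le D\le D_i$ | $0$ | $1$ if $D=D_i$, else $0$ |

*Step 3: the score.* Let $B=4Y+2$. Put $\Psi(Y+1+y)=B/2-y-G(y)$ for $|y|\le Y$, and $\Psi(n)=1$ for other $n$. Then $0<\Psi<B$.

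Consider a word $w$ with at least two entries. Let $\xi$ be its first nonzero entry after the initial entry $w_1$, and let $n$ be the distance between them. Call $w$ *quiet* if there is no such entry or if $\xi=-\frac12$. Define $\omega(w)$ as follows.

| | quiet | $\xi=\frac12$ | $\xi=1$ | $\xi=\frac32$ |
|---|---|---|---|---|
| $w_1=0$ | $0$ | $-(B+1)$ | $-(B+1)$ | $-(B+1)$ |
| $w_1=1$ | $BQ$ | $Bn$ | $Bn-\Psi(n)$ | $B(n-1)$ |

For the one-entry words put $\omega(-\frac12)=-R$, $\omega(\frac12)=0$ and $\omega(\frac32)=R$, where $R\ge BQ$ is an integer chosen below. Finally, let

$$\psi(w)=\omega(w)-4R(w_1+1).$$

Among words with the same $w_1\in\{0,1\}$, the quiet ones come first. The others follow in order of decreasing $n$, and then of increasing $\xi$. So $\omega$ is nonincreasing on each of these two classes. For $w_1=-\frac12,0,\frac12,1,\frac32$, the values of $\psi$ lie respectively in

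$$\{-3R\},\quad[-5R,-4R],\quad\{-6R\},\quad[-8R,-7R],\quad\{-9R\}.$$

Thus $\psi$ is a score.

*Step 4: regulation.* By (7), the first entries of the $N$ words in $\Lambda_k$ add up to $S+\frac12$. Hence

$$\Lambda_k=\Omega_k-4R(N+S+\tfrac12),\qquad\Omega_k=\sum_{j=k-N+1}^k\omega(w(j,k)).$$

Suppose the indices $X_l-Q+1,\dots,X_l+D_l$ all lie in the range of summation and have words in $\{0,1\}^Q$. Together they contribute

$$-(B+1)(Q-1)+\big[BD_l-\Psi(D_l)\big]-(B+1)(D_l-1)+BQ=\omega_0+G(y_l),$$

where $\omega_0$ depends only on $\Gamma$. In cases (b) and (d), (20) shows that this applies to $l=i-K+1,\dots,i-1$. By (18), these pairs contribute $(K-1)\omega_0+y_i$. Set

$$\Omega^\circ=(K-1)\omega_0-(B+1)(Q-2)-Y-\tfrac12,\qquad\vartheta=\Omega^\circ-4R(N+S+\tfrac12),$$

so that $\Lambda_k-\vartheta=\Omega_k-\Omega^\circ$.

In case (d), the only other contributions come from the $Q-1$ indices before $X_i$, from $X_i$, and from the $D-1$ indices between $X_i$ and $k$. They total $-(B+1)(Q-1)+BD-(B+1)(D-1)$. Therefore

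$$\Omega_k-\Omega^\circ=D_i-D-\tfrac12,$$

which is at least $\frac12$ for $D<D_i$ and equals $-\frac12$ for $D=D_i$.

In case (b), the other contributions come from the $Q-1$ indices before $k$, from the second member of pair $i-K$, and from $X_i-k-1$ indices inside that pair. Since $X_i-k<Q/2$,

$$\Omega_k-\Omega^\circ=D_i-\tfrac12+BQ-(B+1)(X_i-k)\ge\tfrac12.$$

In all four cases, $\Omega_k$ without its term $j=k$ differs from $(K-1)\omega_0+y_i$ through $O(Q)$ terms, each of size $O(BQ)$. So it is within a constant $C'$ of $\Omega^\circ$, where $C'$ depends only on $\Gamma$ and not on $R$. Take $R\ge C'+1$. The term $j=k$ is $-R$ in case (a) and $R$ in case (c). It makes $\Omega_k-\Omega^\circ\le-1$ in the first case and $\Omega_k-\Omega^\circ\ge1$ in the second.

This proves (8), with $|\vartheta|\le CN$, for a suitable $C$. The threshold does not depend on the initial symbols.

*Step 5: reading.* The word $(\sigma_j,\dots,\sigma_{j+Q-1})$ at $j=X_i$ has score $BD_i-\Psi(D_i)-8R$. Since $0<\Psi<B$, this value determines $D_i$. It also differs from the scores at all indices that are not first members of pairs.

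By Step 1, $D_i$ tells whether $i$ has the form $2rK+j$ with $0\le j<K$, and if so it determines $P_{rK+j}$. Let $E_P$ consist of the scores that indicate the symbol $P$ in this way. Since $X_i\ge1$ exactly when $i\ge2K$, the reading is $P_K,P_{K+1},\dots$ ∎

## 5. Cycle length and computational complexity

Distances between profit functions are taken in the uniform norm.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\gamma>0$, a continuous concave function $f_0$ on $A$, a tolerance $\rho>0$ and a rule $\Gamma$. There are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ there are an integer $K\ge cm$, a continuous concave $f$ within $\rho$ of $f_0$, and disjoint finite sets $A_0,\dots,A_{q-1}\subset A$ such that every sequence (17) is realized: from some history, the optimal RDE sequence is unique and reads as $P_K,P_{K+1},\dots$ through these sets.*

**Proof.** Replace $f_0$ by a close Bernstein polynomial, which is concave, plus a small positive multiple of $\sqrt{a(b-a)}$. This costs at most $\rho/2$. The functions $f_0(a)$ and $f_0(a)+a$ now have unique maximizers $a_L$ and $a_H$, with $0<a_L<a_H<b$.

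Let $F_0(p)=\max_a[f_0(a)+pa]$, and put

$$\Delta=a_H-a_L,\qquad\theta=\big(F_0(1)-F_0(0)-a_L\big)/\Delta.$$

Uniqueness of the maximizers gives $0<\theta<1$.

Take $Q$, $\psi$ and $C$ from Proposition 3. We choose $\eta$ small, then $L\ge L_0$ large and prime to 6, then $m_0$ large. For $m\ge m_0$, choose a multiple $K$ of 3 with

$$2K-1-d\equiv m\pmod L,\qquad\frac m{8QL}\le K\le\frac m{4QL}.$$

Put $S=2K-1$ and $N=(m+d-S)/L$. Then $N\ge3QK$, so Proposition 3 supplies $\vartheta$. Define $h$, $\varphi_0$ and $\varphi_1$ by (9) and (10). Note that $h/m=\theta+O(1/L)$.

Conditions (5), together with $\hat F(0)=F_0(0)$, define a piecewise affine function $\hat F$ on the two intervals $[-\zeta/m,0]$ and $[1-\zeta/m,1]$. It is convex on each. Its slopes are at most $a_L$ on the first and at least $a_H$ on the second. The chord across the gap has slope close to $a_L+\theta\Delta\in(a_L,a_H)$. So on both intervals $\hat F$ is the maximum of all its affine pieces $p\mapsto\nu+pa$.

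For each piece, the point $(a,\nu)$ is within $O(\eta+1/L+1/m)$ of $(a_L,f_0(a_L))$ or of $(a_H,f_0(a_H))$. We can therefore ensure that $a\in(0,b)$ and $|\nu-f_0(a)|<\rho/2$ for every piece, and that $|\hat F-F_0|<\rho/2$ on both intervals.

Let $f$ be the least concave function on $A$ such that $f\ge f_0-\rho/2$ and $f(a)\ge\nu$ for every piece. It is continuous and within $\rho/2$ of $f_0$. Its function $F$ is the maximum of $F_0-\rho/2$ and the affine pieces. Hence $F=\hat F$ on both intervals, and (5) holds.

Given the initial symbols, take $\sigma$ from Proposition 3 and form $s^*$. Choose the history $a_i\in A(p_i(s^*))$, $-m\le i<0$. By Lemma 1(i) and (11), $s^*$ is the unique maximizer of $U_x$. By Propositions 1(i) and 2(ii), the optimal RDE sequence is unique and has the required reading through the sets $A_P=a_L+\Delta\varepsilon E_P$. Take $c=1/(8QL)$. ∎

Let $\Pi_m(f,x)$ be the smallest eventual period of an optimal sequence from $x$. Proposition 1(ii) gives $\Pi_m(f,x)\le2^m$. This bound is attained up to the constant in the exponent, and the long cycles survive small perturbations.

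**Corollary 1.** *Fix $\alpha\in(0,1)$ and $\gamma>0$.*

*(i) Let $f_0$ be continuous and concave, and let $\rho>0$. There is $c>0$ such that, for all large $m$, some continuous concave $f$ within $\rho$ of $f_0$ has the following property. Every profit function $\tilde f$ sufficiently close to $f$ has a nonempty open set of histories $x$ with*

$$\Pi_m(\tilde f,x)\ge2^{cm}.$$

*(ii) Let $\chi_m\to\infty$, however slowly. For all $f$ in a residual subset of the continuous concave functions on $A$, there are infinitely many $m$ such that $\max_x\Pi_m(f,x)\ge2^{m/\chi_m}$.*

**Proof.** Use a binary counter on the alphabet $\{\#\}\cup\{0,1\}^2$, whose pairs hold a digit and a carry. Let $\Gamma(P,\#)=\#$. Let $\Gamma(P,(i,j))=(i+k\bmod2,\ ik)$, where $k=1$ if $P=\#$ and $k$ is the carry of $P$ otherwise.

Start from $\#$ followed by $K-1$ symbols $(0,0)$. Successive groups of $K$ symbols then count modulo $2^{K-1}$. So every eventual period of $(P_i)$ is at least $K2^{K-1}\ge2^K$. If $s^*$ has eventual period $\Pi$, then $\sigma$ has one that is at most $\Pi$, and so does the reading in Proposition 3. Hence $\Pi\ge2^K$.

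Let $\tilde f$ be within $\rho'$ of the function $f$ of Theorem 1. Only the terms $t\ge T-m$ enter $W(s)-W(s^*)$, so this difference changes by at most $2\rho'\alpha^{T-m}/(1-\alpha)$. For small $\rho'$, (11) persists with half its margin. Choose the history for $\tilde f$ as in Lemma 1(i).

Moving each entry of that history by at most $\rho''$ changes $U_x(s)-U_x(s^*)$ by at most $\rho''\alpha^T/(1-\alpha)$. Thus $s^*$ is the unique maximizer on an open set of histories. By Proposition 1(i), every eventual period of an optimal sequence is then an eventual period of $s^*$. This proves (i).

The continuous concave functions form a complete metric space. By (i), for each $m_1$, those that satisfy the inequality in (ii) for some $m\ge m_1$ contain a dense open set. Intersect these sets over $m_1$. ∎

For the next result, fix rational $\alpha\in(0,1)$, $\gamma>0$ and $b>0$. An instance of the *forecasting problem* consists of a history of length $m$, a continuous piecewise linear concave $f$, and a finite set of amounts, all with rational data. The question is whether some optimal sequence ever takes one of these amounts.

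**Corollary 2.** *The forecasting problem is PSPACE-complete. It remains so when the optimal sequence is unique, $f$ has a bounded number of pieces, and each number in the input has $O(\log m)$ bits.*

**Proof.** Papadimitriou and Tsitsiklis [12] proved that the infinite-horizon discounted problem on an explicitly given finite deterministic graph is in NC. Its optimal values can therefore be computed and compared in space polylogarithmic in the size of the graph. The graph in Proposition 1(ii) has $2^m$ nodes, and each reward is computable in polynomial time. So these operations take space polynomial in our input.

The maximizers of $U_x$ are the paths that start at a best initial node and use only arcs attaining the maximum in Bellman's equation. The question is whether such a path reaches an arc whose set $A(p)$ contains a listed amount. By Savitch's theorem, this is decidable in polynomial space.

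For hardness, fix a deterministic machine that decides a PSPACE-complete language in polynomial space. Give it a padded tape of $K+1$ cells, the first and last being fixed end markers. Record the state in the scanned cell, and list the successive configurations in one sequence $(o_i)$. Then $o_i$ is a fixed function of $(o_{i-K-2},o_{i-K-1},o_{i-K})$.

The triples $P_i=(o_i,o_{i-K},o_{i-K-1})$ therefore obey (17) for a fixed $\Gamma$. The initial symbols are obtained from the first two configurations. If the machine stays in its accepting state once it reaches it, it accepts iff a symbol containing that state occurs among $P_K,P_{K+1},\dots$

Apply the construction of Theorem 1 to $f_0(a)=-\frac3{2b}(a-b/3)^2$, which needs no preliminary smoothing. Use rational $\eta$ and $\rho$, and take $m$ polynomial in the input length and large enough for the tape. The functions $\varphi_0,\varphi_1$ and the sets $A_P$ are rational and independent of $m$, and $h$ has $O(\log m)$ bits.

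Replace $f$ by its linear interpolant at $0$, $b$ and the slopes of the affine pieces of $\hat F$. This leaves $F$ unchanged on the two intervals in (5). The history is computable in polynomial time from the first $O(K)$ symbols. As listed amounts, take the union of the sets $A_P$ over the accepting symbols. ∎

These results extend to the two-rate scheme of [1], which also charges $\delta<\gamma$ per unit of RDE below the base. That scheme equals $\delta(a_t-\bar a_t)+(\gamma-\delta)\max(0,a_t-\bar a_t)$. Up to a constant, its first term just adds $\delta\big(1-(\alpha+\dots+\alpha^m)/m\big)a$ to $f(a)$, and this tends uniformly to $\delta a$ as $m$ grows.

## 6. Conclusion

The short cycles found in [1] have no counterpart that holds for all memories and concave profits at a fixed discount factor. In the worst case the cycle is exponentially long, and exact forecasts cannot be made in polynomial time unless P = PSPACE. This contrasts with Proposition 1(iii). For fixed $\alpha$, the firm can come close to its optimal value by examining a number of claim patterns that is polynomial in the inverse of the error and independent of $m$.

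Three questions remain open here. The first is whether exponentially long cycles can arise from a constant history. The second is the complexity of computing just the first optimal expenditure exactly. The third is whether the continuous-time problem proposed in [1] admits comparable behavior, since our construction relies on a tie between two integer boom lengths.
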